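# A Sharp Kirszbraun Theorem for Monotone Mappings on Convex Sets in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much regularity is lost when a monotone mapping is extended, as a monotone mapping, from a closed convex set $C$ to the whole Hilbert space. The space is real, of dimension at least two, and $C$ is neither a point nor the whole space. If $C$ is uniformly convex, every monotone mapping with concave modulus of continuity $\omega$ has a monotone extension whose modulus is at most an absolute constant times $\omega\circ\Omega_C$, where $\Omega_C$ is the generalized inverse of the modulus of convexity of $C$. This order is optimal for every such $C$ and $\omega$. If $C$ is not uniformly convex, no modulus can be guaranteed. We also find the optimal Hölder exponent for restrictions to $C$ of mappings with a bounded Hölder derivative. In particular, every $C$ carries a monotone Lipschitz mapping with no monotone Lipschitz extension.

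## 1 Introduction

Let $C$ be a closed convex subset of a real Hilbert space $\mathcal H$. The *Variational Inequality Problem* (VIP) for a mapping $f$ asks for a point $x^*\in C$ with

$$\langle f(x^*),x-x^*\rangle\ge 0\quad\text{for all }x\in C. \tag{1.1}$$

The problem involves only the values of $f$ on $C$, but algorithms that save projections onto $C$ evaluate $f$ outside it. Their analysis often assumes that $f$ is monotone on all of $\mathcal H$; see, e.g., [7, 14, 21]. Censor, Gibali and Reich [8] need monotonicity only on $C$. In [8, Remark 6.2] they observe that a Lipschitz mapping given on $C$ can be extended by Kirszbraun's theorem, or as $fP_C$, where $P_C$ is the metric projection. They add that these extensions need not be monotone.

This raises the question of whether a better extension exists. If it did, global monotonicity could be assumed without loss of generality. An elementary example shows that there is an obstruction. The mapping

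$$f(r,s)=(2rs,-r^2) \tag{1.2}$$

is monotone and Lipschitz on $[-1,1]\times[0,1]$, and $f(0,0)=0$. Comparison with the points $(\pm1,0)$ shows that the second component of any monotone extension is at most $-1$ at $(0,s)$ for all $s<0$. So no monotone extension is continuous.

We determine the exact size of this obstruction for every closed convex set other than a point or $\mathcal H$, when $\dim\mathcal H\ge2$. Let $\Omega_C(t)$ be the supremum of the lengths of the chords of $C$ whose midpoints lie at depth less than $t$. If $C$ is uniformly convex and $f$ is monotone on $C$ with concave modulus of continuity $\omega$, we construct a monotone extension $G$ with

$$\|G(x)-G(y)\|\le \mathrm{const}\cdot\omega\big(\Omega_C(\|x-y\|)\big)\quad\text{for all }x\ne y\text{ in }\mathcal H. \tag{1.3}$$

The constant is absolute. Conversely, on no set can a modulus of smaller order be guaranteed. For monotone Lipschitz mappings the best Hölder exponent is therefore $1/2$ on a ball and $1/p$ on a finite-dimensional $\ell_p$-ball with $2\le p<\infty$, and it never exceeds $1/2$.

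A second construction treats mappings that are monotone on $C$ and have a bounded Hölder derivative on $\mathcal H$. For those whose derivative is Lipschitz, monotone *Lipschitz* extensions from $C$ always exist exactly when $C$ is uniformly convex of power type two.

Taken separately, both extension problems are classical. For Lipschitz, Hölder and uniformly continuous mappings see [11, 13, 16, 22], and for monotone operators see [10, 15]. The links between the two are developed in [5, 6, 18]. Monotonicity and Lipschitz continuity can be kept together in certain subclasses: firmly nonexpansive mappings [5], strongly bi-Lipschitz mappings [1], and gradients of convex functions under a condition on their jets [2]. Ryu, Taylor, Bergeling and Giselsson [20] showed that extension from a finite set can fail if the constants are to be preserved. The result closest to ours in form concerns scalar functions. De Bernardi and Veselý [9] extend uniformly continuous quasiconvex functions from uniformly convex sets and show that the Lipschitz property may be lost. We know of no earlier determination of the optimal modulus for monotone mappings.

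Section 2 contains the geometric tools. The first extension is described in Section 3 and analyzed in Section 4. The second is described in Section 5 and analyzed in Section 6. Section 7 proves that both are optimal and states the resulting characterizations.

## 2 Preliminaries

Throughout, $\dim\mathcal H\ge2$, and $C\ne\mathcal H$ is a closed convex set with more than one point. We write $\Delta:=\operatorname{diam}C\in(0,\infty]$ and denote the closed unit ball by $\mathbb B$. A *chord* is a segment with endpoints in $C$. A *unit normal* to a convex set $K$ at $q\in K$ is a unit vector $n$ with $\langle n,z-q\rangle\le0$ for all $z\in K$.

A mapping $S$ is *$b$-cocoercive* on a set $E$ if

$$\langle S(x)-S(y),x-y\rangle\ge b\|S(x)-S(y)\|^2\quad\text{for all }x,y\in E. \tag{2.1}$$

For $b=0$ this is *monotonicity*. For $b>0$ it implies that $S$ is $(1/b)$-Lipschitz. If $K$ is nonempty, closed and convex, then $P_K$ and $I-P_K$ are $1$-cocoercive.

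We use three classical results.

* A Lipschitz mapping from a subset of $\mathcal H$ into $\mathcal H$ extends to $\mathcal H$ with the same constant [13, 22].
* Every monotone operator has a maximal monotone extension $A$, and for $a>0$ the resolvent $(I+aA)^{-1}$ is everywhere defined and $1$-cocoercive [15].
* If the domain of a maximal monotone $A$ meets the interior of a closed ball, then the sum of $A$ and the normal cone operator of that ball is maximal monotone [19].

They give the following known fact; compare [5, 6].

**Lemma 2.1** *Let $S$ be $b$-cocoercive on $E\neq\emptyset$, with $b>0$. Then $S$ has a $b$-cocoercive extension to $\mathcal H$. If $S(E)$ lies in an open ball $U$, the extension can be chosen with values in $\overline U$.*

**Proof.** The pairs $(bS(x),x-bS(x))$, $x\in E$, form a monotone graph. Extend it to a maximal monotone $A$ and take $b^{-1}(I+A)^{-1}$. For the second assertion, first add the normal cone operator of $b\overline U$ to $A$. ■

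**Lemma 2.2** *A continuous mapping $G:\mathcal H\to\mathcal H$ that is monotone on $C$ and on every closed segment disjoint from $C$ is monotone on $\mathcal H$.*

**Proof.** Fix a line $x+\mathbb Re$. The continuous function $s\mapsto\langle G(x+se),e\rangle$ is nondecreasing on the interval $\{s\mid x+se\in C\}$ and on each of the at most two complementary intervals. Hence it is nondecreasing on $\mathbb R$. ■

**Definition 2.3** A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes at $0$ and only there. We put $\omega(\infty):=\sup\omega$. For a mapping $G$, let $\omega_G(t)$ be the supremum of $\|G(x)-G(y)\|$ over points of its domain with $\|x-y\|\le t$.

Every modulus satisfies $\omega(rt)\le\max\{1,r\}\,\omega(t)$.

**Definition 2.4** For $0<h<\Delta$ and $t>0$, put

$$\delta_C(h):=\max\Big\{d\ge0\ \Big|\ \tfrac{x+y}2+d\mathbb B\subset C\text{ for all }x,y\in C\text{ with }\|x-y\|\ge h\Big\}, \tag{2.2}$$

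$$\Omega_C(t):=\sup\Big\{\|x-y\|\ \Big|\ x,y\in C,\ \tfrac{x+y}2+t\mathbb B\not\subset C\Big\}. \tag{2.3}$$

The set $C$ is *uniformly convex* [17] if $\delta_C>0$ on $(0,\Delta)$. It is uniformly convex *of power type $p$* if $\delta_C(h)\ge ch^p$ on $(0,\Delta)$ for some $c>0$.

By these definitions,

$$\Omega_C(t)>h\ \Longrightarrow\ t>\delta_C(h)\ \Longrightarrow\ \Omega_C(t)\ge h. \tag{2.4}$$

Uniformly convex sets are known to be bounded and to have an at most quadratic modulus of convexity [4]. We need a version of this with absolute constants.

**Lemma 2.5** *Let $0<h<\Delta$ and $0<d\le\delta_C(h)$. Then $C$ is bounded, $d\le2h^2/\Delta$ and $d\le h$. If $m$ is the midpoint of a chord of length $\ell\ge h$, then*

$$m+\frac{d\ell^2}{8h^2}\,\mathbb B\subset C. \tag{2.5}$$

**Proof.** Let $e$ be the unit direction of the chord and put $r:=d\ell^2/(4h^2)$. We first show that

$$m+rv\in C\quad\text{for every unit vector }v\perp e. \tag{2.6}$$

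Let $N:=\lfloor\ell/h\rfloor\ge\ell/(2h)$. For integers $|i|\le N$ put
$$g_i:=\sup\{s\ge0\mid m+(ih/2)e+sv\in C\}.$$
If some $g_i$ is infinite, then $v$ is a recession direction of $C$ and (2.6) holds. Otherwise the suprema are attained. The points attaining $g_{i-1}$ and $g_{i+1}$ are at least $h$ apart, so $g_i\ge\frac12(g_{i-1}+g_{i+1})+d$. Thus $g_i+di^2$ is concave in $i$, and $g_0\ge dN^2\ge r$. This proves (2.6).

Suppose that $C$ is unbounded. Since $C\ne\mathcal H$, there is a point $q\in C$ with a unit normal $n$. Take a chord starting at $q$ so long that $r\ge2\ell$, and put $y:=m+rv$ with $v$ as in (2.6). Both points $m\pm rv$ lie in $C$, so $0\le\langle n,q-y\rangle\le\ell$, while $\|y-q\|\ge r\ge2\ell$. Hence there is a unit vector $v'\perp y-q$ with $\langle n,v'\rangle\ge1/2$. By (2.6) for the chord $[q,y]$, the point $z:=(q+y)/2+2\ell v'$ lies in $C$. But $\langle n,z-q\rangle\ge\ell/2>0$, a contradiction.

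By (2.6), $2r\le\Delta$. Letting $\ell\to\Delta$ gives $d\le2h^2/\Delta$. Since also $d\le\Delta/2$, we get $d\le h$. Moreover $r\le\ell^2/(2\Delta)\le\ell/2$, so $m\pm re\in C$. Together with (2.6) and convexity, this gives $m+(r/2)\mathbb B\subset C$. ■

From (2.4) and Lemma 2.5 we obtain

$$\Omega_C(t)\ge\min\big\{\Delta,\sqrt{\Delta t/2}\big\}\quad\text{for all }t>0. \tag{2.7}$$

They also show that $C$ is uniformly convex if and only if $\Omega_C(t)\to0$, and of power type $p$ if and only if $\Omega_C(t)=O(t^{1/p})$, as $t\to0$. In particular, no set has power type $p<2$.

Call a closed convex set $K$ *$\sigma$-strongly convex* if

$$\langle n,q-z\rangle\ge\sigma\|q-z\|^2\quad\text{for all }q,z\in K\text{ and all unit normals }n\text{ at }q. \tag{2.8}$$

For such a set, $\langle x-y,P_Kx-P_Ky\rangle\ge(1+\sigma\operatorname{dist}(x,K))\|P_Kx-P_Ky\|^2$. So $\|P_Kx-P_Ky\|\le\|x-y\|/(1+\sigma\operatorname{dist}(x,K))$; compare [3]. Consequently,

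$$\langle(I-P_K)x-(I-P_K)y,\,x-y\rangle\ge\frac{\sigma\operatorname{dist}(x,K)}{1+\sigma\operatorname{dist}(x,K)}\|x-y\|^2. \tag{2.9}$$

**Lemma 2.6** *Let $0<h<\Delta$ and $0<d\le\delta_C(h)$. There is a $d/(9h^2)$-strongly convex set $K$ with $C\subset K\subset C+(d/4)\mathbb B$. The set $D:=K+(d/2)\mathbb B$ and the unit vectors $\nu(x):=(2/d)(x-P_Kx)$, $x\in\partial D$, satisfy*

$$C+(d/2)\mathbb B\subset D\subset C+d\mathbb B, \tag{2.10}$$

$$\langle\nu(x),x-y\rangle\ge\frac d{10h^2}\|x-y\|^2\quad\text{for }x\in\partial D,\ y\in D, \tag{2.11}$$

$$\langle\nu(x)-\nu(y),x-y\rangle\ge\frac d2\|\nu(x)-\nu(y)\|^2\quad\text{for }x,y\in\partial D. \tag{2.12}$$

**Proof.** Put $R:=2h^2/d$ and $R':=R+d/4$. Let $K$ be the intersection of the balls $q-Rn+R'\mathbb B$ over all $q\in C$ and all unit normals $n$ to $C$ at $q$.

If $z\in C$ and $\|z-q\|\ge h$, then (2.5) gives $2R\langle n,q-z\rangle\ge\|z-q\|^2$. Hence every $z\in C$ satisfies $\|z-q+Rn\|^2\le R^2+h^2\le R'^2$, so $C\subset K$. For $z\in K\setminus C$, take $q=P_Cz$ and $n=(z-q)/\|z-q\|$. This gives $\|z-q\|\le d/4$.

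By the parallelogram law, a ball of radius $R'$ containing two points $q$ and $z$ contains the ball of radius $\|q-z\|^2/(8R')$ about their midpoint. So $K$ satisfies (2.8) with $\sigma=1/(4R')\ge d/(9h^2)$.

The inclusions (2.10) are now clear, and (2.12) is the cocoercivity of $I-P_K$. For (2.11), write $x=q+(d/2)\nu(x)$ and $y=z+(d/2)u$ with $q,z\in K$ and $\|u\|\le1$. Since $1-\langle\nu(x),u\rangle\ge\frac12\|\nu(x)-u\|^2$, the Cauchy–Schwarz inequality gives

$$\langle\nu(x),x-y\rangle\ge\frac d{9h^2}\|q-z\|^2+\frac1d\Big\|\frac d2(\nu(x)-u)\Big\|^2\ge\frac{\|x-y\|^2}{9h^2/d+d}.$$

As $d\le h$, (2.11) follows. ■

## 3 The first extension: uniformly continuous mappings

The first construction requires two conditions.

**Condition 3.1** *The set $C$ is uniformly convex.*

**Condition 3.2** *The mapping $f:C\to\mathcal H$ is monotone, and $\omega_f\le\omega$ for a modulus $\omega$.*

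We surround $C$ by nested strongly convex surfaces. On each surface we prescribe a regularization of $f$ plus a multiple of the outer normal. Although $f$ need not be cocoercive, the curvature of the surfaces makes these data cocoercive on any two consecutive ones. Each layer between two surfaces can then be filled in separately.

**Construction 3.3** ***The first extension***

**Step 0:** Put $\kappa:=1100$. Fix $z_0\in C$ and a maximal monotone operator $A$ whose graph contains that of $f$.

**Step 1:** Put $h_0:=\Delta/2$. For $j\ge0$ choose $h_{j+1}\in(0,h_j/8]$ with $\omega(h_{j+1})=\omega(h_j)/8$, which is possible by concavity and continuity. Set

$$\lambda_j:=\omega(h_j),\qquad d_j:=\delta_C(h_j),\qquad a_j:=d_j/\lambda_j. \tag{3.1}$$

Let $D_j$ and $\nu_j$ be given by Lemma 2.6 for $(h_j,d_j)$, and put $\Sigma_j:=\partial D_j$. With $D_{-1}:=\mathcal H$, define the closed layers $E_j:=D_j\setminus\operatorname{int}D_{j+1}$ for $j\ge-1$.

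**Step 2:** For $j\ge0$, choose a maximal subset of $C$ whose points are at least $h_j$ apart. On this subset $f$ is $(\lambda_j/h_j)$-Lipschitz. Extend this restriction to $g_j:\mathcal H\to\mathcal H$ with the same constant, and define

$$q_j(x):=(I+a_jA)^{-1}\big(x+a_jg_j(x)\big),\qquad F_j(x):=g_j(x)+\frac{x-q_j(x)}{a_j}. \tag{3.2}$$

**Step 3:** Define

$$S(x):=F_j(x)+\kappa\lambda_j\nu_j(x)\quad\text{for }x\in\Sigma_j. \tag{3.3}$$

**Step 4:** For $j\ge0$, let $G_j$ be an $a_{j+1}/(4\kappa^2)$-cocoercive extension to $\mathcal H$ of $S|_{\Sigma_j\cup\Sigma_{j+1}}$. Let $G_{-1}$ be an $a_0/(4\kappa^2)$-cocoercive extension of $S|_{\Sigma_0}$ with values in $f(z_0)+(\kappa+7)\lambda_0\mathbb B$. Set

$$G:=f\ \text{ on }C,\qquad G:=G_j\ \text{ on }E_j\quad(j\ge-1). \tag{3.4}$$

### 3.1 Connection with the extension $fP_C$

In one case the extension proposed in [8] can be made monotone by adding a single explicit term. Let $C$ be $\sigma$-strongly convex with $\sigma>0$, and let $f$ be monotone and $L$-Lipschitz on $C$. Put $v:=x-P_Cx$ and

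$$G(x):=f(P_Cx)+\frac L{2\sqrt\sigma}\,w(x),\qquad w(x):=\frac{v}{\|v\|^{1/2}}, \tag{3.5}$$

with $w:=0$ on $C$. Along a segment disjoint from $C$, write $\bar x=P_Cx$ and let primes denote derivatives, which exist almost everywhere. The assumptions on $f$, inequality (2.8) and direct differentiation give, respectively,

$$\langle f(\bar x)',\bar x'+v'\rangle\ge-L\|\bar x'\|\|v'\|,\qquad\langle w',\bar x'\rangle\ge2\sigma\|v\|^{1/2}\|\bar x'\|^2,\qquad\langle w',v'\rangle\ge\frac{\|v'\|^2}{2\|v\|^{1/2}}.$$

The last two bounds add up to at least $2\sqrt\sigma\|\bar x'\|\|v'\|$. By Lemma 2.2, the mapping (3.5) is a monotone extension of $f$, and $\omega_G(t)=O(\sqrt t)$ as $t\to0$. This argument needs both curvature and Lipschitz continuity at arbitrarily small scales. Construction 3.3 needs neither.

## 4 Monotonicity and regularity of the first extension

**Theorem 4.1** *Under Conditions 3.1 and 3.2, Construction 3.3 is well defined. It produces a monotone extension $G:\mathcal H\to\mathcal H$ of $f$ with*

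$$\omega_G(t)\le40\kappa^2\,\omega\big(\Omega_C(t)\big)\quad\text{for all }t>0. \tag{4.1}$$

**Proof.** By Lemma 2.5, $d_j\ge d_{j+1}h_j^2/(8h_{j+1}^2)$. Hence

$$d_j\le h_j,\qquad d_{j+1}\le d_j/8,\qquad a_{j+1}\le a_j. \tag{4.2}$$

By (2.10),

$$D_{j+1}+\tfrac38d_j\mathbb B\subset D_j\quad(j\ge0),\qquad\bigcap_jD_j=C. \tag{4.3}$$

The layers therefore form a locally finite cover of $\mathcal H\setminus C$. Only consecutive layers meet, and $E_{j-1}\cap E_j=\Sigma_j$.

*The regularized mappings.* Let $j\geq0$, $x\in D_j$ and $\bar x:=P_Cx$. Some point $z$ of the set chosen in Step 2 lies within $h_j$ of $\bar x$, and hence within $2h_j$ of $x$. Since $g_j(z)=f(z)$, we get $\|g_j(x)-f(\bar x)\|\le3\lambda_j$.

By (3.2), $F_j(x)\in A(q_j(x))$. So $\langle F_j(x)-f(\bar x),q_j(x)-\bar x\rangle\ge0$, where

$$q_j(x)-\bar x=(x-\bar x)+a_j\big(g_j(x)-f(\bar x)\big)-a_j\big(F_j(x)-f(\bar x)\big).$$

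As $\|x-\bar x\|\le d_j=a_j\lambda_j$, we obtain the first of the following bounds, and (3.2) then gives the second:

$$\|F_j(x)-f(P_Cx)\|\le4\lambda_j,\qquad\|x-q_j(x)\|\le7d_j\qquad(x\in D_j). \tag{4.4}$$

In particular,

$$\|S(x)-f(P_Cx)\|\le(\kappa+4)\lambda_j\qquad(x\in\Sigma_j). \tag{4.5}$$

*Two points on the same surface.* Let $x,y\in\Sigma_j$ and omit the index $j$. The monotonicity of $A$, applied at $q(x)$ and $q(y)$, gives

$$\begin{aligned}\langle F(x)-F(y),x-y\rangle&\ge a\|F(x)-F(y)\|^2-a\langle F(x)-F(y),g(x)-g(y)\rangle\\&\ge\frac a2\|F(x)-F(y)\|^2-\frac{\lambda d}{2h^2}\|x-y\|^2.\end{aligned} \tag{4.6}$$

Add the inequalities (2.11) for $(x,y)$ and $(y,x)$, and average the result with (2.12). This yields

$$\langle\nu(x)-\nu(y),x-y\rangle\ge\frac d{10h^2}\|x-y\|^2+\frac d4\|\nu(x)-\nu(y)\|^2.$$

Since $\kappa\ge5$,

$$\begin{aligned}\langle S(x)-S(y),x-y\rangle&\ge\frac a2\|F(x)-F(y)\|^2+\frac a{4\kappa}\|\kappa\lambda(\nu(x)-\nu(y))\|^2\\&\ge\frac a{8\kappa}\|S(x)-S(y)\|^2.\end{aligned} \tag{4.7}$$

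*Two points on consecutive surfaces.* Let $x\in\Sigma_j$, $y\in\Sigma_{j+1}$ and $r:=\|x-y\|/h_j$. Then $\|f(P_Cx)-f(P_Cy)\|\le(1+r)\lambda_j$, so by (4.4),

$$\|F_j(x)-F_{j+1}(y)\|\le(6+r)\lambda_j. \tag{4.8}$$

Apply the monotonicity of $A$ at $q_j(x)$ and $q_{j+1}(y)$. Using (4.4) and $7(d_j+d_{j+1})\le8d_j$, we get

$$\langle F_j(x)-F_{j+1}(y),x-y\rangle\ge-8(6+r)\lambda_jd_j\ge-52(1+r^2)\lambda_jd_j. \tag{4.9}$$

The number $\langle\nu_j(x),x-y\rangle$ is at least $d_jr^2/10$ by (2.11), and at least $3d_j/8$ by (4.3). Since $P_Cx\in D_{j+1}$, we also have $\langle\nu_{j+1}(y),x-y\rangle\le\|x-P_Cx\|\le d_j$. Therefore

$$\langle\lambda_j\nu_j(x)-\lambda_{j+1}\nu_{j+1}(y),x-y\rangle\ge\lambda_jd_j\Big(\frac{r^2}{20}+\frac3{16}-\frac18\Big)\ge\frac{1+r^2}{20}\lambda_jd_j. \tag{4.10}$$

As $\kappa/20=55$, (4.9) and (4.10) give $\langle S(x)-S(y),x-y\rangle\ge(1+r^2)\lambda_jd_j$. By (4.8),
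$$\|S(x)-S(y)\|\le(6+r+9\kappa/8)\lambda_j\le2\kappa\lambda_j\sqrt{1+r^2}.$$
Hence

$$\langle S(x)-S(y),x-y\rangle\ge\frac{a_j}{4\kappa^2}\|S(x)-S(y)\|^2. \tag{4.11}$$

By (4.2), (4.7) and (4.11), $S$ has the cocoercivity required in Step 4. On $\Sigma_0$ we have $\|S-f(z_0)\|\le(\kappa+6)\lambda_0$, by (4.5) and $\omega(\Delta)\le2\lambda_0$. Lemma 2.1 therefore supplies all the mappings $G_j$. They agree where the layers meet, so $G$ is well defined and is continuous on $\mathcal H\setminus C$.

*The values inside a layer.* We claim that

$$\|G(x)-f(P_Cx)\|\le2\kappa\lambda_j\quad\text{for }x\in D_j,\ j\ge0, \tag{4.12}$$

and that the bound with $j=0$ holds on all of $\mathcal H$. On $E_{-1}$ the latter follows from the range restriction in Step 4. It thus suffices to treat $x\in E_j$ with $j\ge0$.

Let $e$ be a unit vector, and let $s\ge0$ be maximal with $[x,x+se]\subset E_j$. Then $y:=x+se$ lies in $\Sigma_j\cup\Sigma_{j+1}$, and $m:=(x+y)/2$ lies in $D_j\setminus C$. By (2.10), the ray from $m$ in the direction $m-P_Cm$ meets $\Sigma_j$ at a point $z$ with $\|z-m\|\le d_j$. By (2.11),

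$$d_j\ge\langle\nu_j(z),z-m\rangle\ge\frac{d_j}{20h_j^2}\big(\|z-x\|^2+\|z-y\|^2\big)\ge\frac{d_js^2}{40h_j^2}.$$

So $s\le7h_j$. The monotonicity of $G_j$ and (4.5) now give

$$\langle G(x)-f(P_Cx),e\rangle\le\langle S(y)-f(P_Cx),e\rangle\le(\kappa+4)\lambda_j+\omega(7h_j)\le(\kappa+11)\lambda_j.$$

Since $e$ is arbitrary, the claim follows. Each $D_j$ is a neighborhood of $C$, so (4.12) shows that $G$ is continuous at the points of $C$ as well.

*Monotonicity.* By (2.11), a line meets each $\Sigma_j$ in at most two points. A closed segment disjoint from $C$ meets only finitely many $\Sigma_j$. It thus splits into finitely many closed pieces, each contained in one layer, and $G$ is monotone on each piece. So $G$ is monotone on the segment, and by Lemma 2.2 it is monotone on $\mathcal H$.

*The modulus.* Let $\|x-y\|\le t$, and let $j\ge0$ be the least index with $d_{j+1}<t$. By (2.4), $\Omega_C(t)\ge h_{j+1}$, so $\lambda_j\le8\omega(\Omega_C(t))$. It remains to show that $\|G(x)-G(y)\|\le5\kappa^2\lambda_j$.

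If $j=0$, the global form of (4.12) bounds this difference by $4\kappa\lambda_0+\omega(\Delta)\le(4\kappa+2)\lambda_0$.

If $j\ge1$, then $t\le d_j$. On the segment $[x,y]\cap D_j$, the oscillation of $G$ is at most $4\kappa\lambda_j+\omega(d_j)\le(4\kappa+1)\lambda_j$. The rest of $[x,y]$ splits into finitely many pieces lying in $E_{-1},\dots,E_{j-1}$. On each of these layers $G$ is $(4\kappa^2/a_j)$-Lipschitz, so these pieces contribute at most $4\kappa^2d_j/a_j=4\kappa^2\lambda_j$ in total. This proves (4.1). ■

## 5 The second extension: differentiable mappings

Theorem 4.1 makes no use of smoothness beyond Lipschitz continuity. We now work under the following conditions.

**Condition 5.1** *There are $c>0$ and $p\ge2$ with $\delta_C(h)\ge ch^p$ for $0<h<\Delta$.*

**Condition 5.2** *The mapping $f:\mathcal H\to\mathcal H$ is monotone on $C$ and Fréchet differentiable on $\mathcal H$. For some $\beta\in(1,2]$ and all $x,y\in\mathcal H$,*

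$$\|Df(x)\|\le L,\qquad\|Df(x)-Df(y)\|\le M\|x-y\|^{\beta-1}. \tag{5.1}$$

Put $\gamma:=\beta/p\le1$. For a closed convex set $K$ and $r>0$, let

$$V_{K,r}(x):=P_{r\mathbb B}(x-P_Kx). \tag{5.2}$$

This mapping is nonexpansive, bounded by $r$, and zero on $K$. It is also monotone. Indeed, $V_{K,r}(x)$ is normal to $K$ at $P_Kx$ and $P_{r\mathbb B}$ is monotone, so its increments have nonnegative inner product with those of both $P_K$ and $I-P_K$.

We continue $f$ along the normals to $C$ by a difference quotient, in the spirit of the classical extension formulas of [12]. The step of the quotient is adapted to the convexity of $C$. We then add a monotone correction that vanishes on $C$.

**Construction 5.3** ***The second extension***

**Step 0:** If $\gamma=1$, that is, $\beta=p=2$, set

$$G:=f+\Big(L+\frac M{2c}\Big)(I-P_C) \tag{5.3}$$

and stop.

**Step 1:** Put $F:=f$ on $C$. For $x\notin C$, write $\bar x:=P_Cx$, $v:=x-\bar x$, $\rho:=\|v\|$ and $\theta:=\max\{1,\rho^{1/p-1}\}$, and put

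$$F(x):=f(\bar x)+\frac{f(\bar x+\theta v)-f(\bar x)}\theta. \tag{5.4}$$

**Step 2:** Put $d_j:=2^{-j}$ and $h_j:=(d_j/c)^{1/p}$. Choose $J\ge2$ with $h_J<\Delta$. For $j\ge J$, let $K_j$ be the set $K$ of Lemma 2.6 for $(h_j,d_j)$. Define

$$W:=I-P_{K_J}+\sum_{j\ge J}d_j^{\gamma-1}\big(V_{C,2d_j}+V_{K_j,2d_j}\big). \tag{5.5}$$

**Step 3:** Set $G:=F+\tau W$, where $\tau>0$.

## 6 Monotonicity and regularity of the second extension

**Theorem 6.1** *Under Conditions 5.1 and 5.2, and for all sufficiently large $\tau$, Construction 5.3 produces a monotone mapping $G:\mathcal H\to\mathcal H$ that agrees with $f$ on $C$ and satisfies*

$$\omega_G(t)=O\big(t^{\beta/p}\big)\quad\text{as }t\to0. \tag{6.1}$$

*If $\beta=p=2$, then $G$ is Lipschitz on $\mathcal H$ with constant $2L+M/(2c)$.*

**Proof.** Clearly $G=f$ on $C$. Since $C$ has nonempty interior and $Df$ is continuous,

$$\langle Df(z)e,e\rangle\ge0\quad\text{for all }z\in C,\ e\in\mathcal H. \tag{6.2}$$

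Consider a closed segment disjoint from $C$, with unit direction $e$. Primes denote derivatives along it. They exist almost everywhere for all the Lipschitz functions that occur below.

First let $\gamma=1$, and put $\sigma:=2c$ and $\rho:=\operatorname{dist}(x,C)$. Condition 5.1 implies that $C$ is $\sigma$-strongly convex. By (5.1), (6.2) and (2.9),

$$\langle G',e\rangle\ge-\min\{L,M\rho\}+\frac{\sigma\rho L+M\rho}{1+\sigma\rho}\ge0.$$

Lemma 2.2 gives monotonicity, and the Lipschitz bound follows from (5.3).

Now let $\gamma<1$. Put $u:=\theta v$, $B:=Df(\bar x)$ and $B_1:=Df(\bar x+u)$. Differentiating (5.4) and using $\bar x'+v'=e$, we obtain

$$F'=Be+(B_1-B)\Big(\frac{\bar x'}\theta+v'\Big)+\frac{\theta'}{\theta^2}\big(B_1u-f(\bar x+u)+f(\bar x)\big). \tag{6.3}$$

Here $\|\bar x'\|,\|v'\|\le1$ and $|\theta'|\le\theta\|v'\|/\rho$. By (5.1),

$$\|F'-Be\|\le M\|u\|^{\beta-1}\big(\theta^{-1}+2\|v'\|\big). \tag{6.4}$$

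For $\rho<1$ we have $\|u\|=\rho^{1/p}<1$, and for $\rho\ge1$ we have $F=f$. So $\|F'\|\le L+3M$ almost everywhere. The bound $\|F(x)-f(\bar x)\|\le L\rho$ shows that $F$ is continuous at the points of $C$. Thus $F$ is $(L+3M)$-Lipschitz on $\mathcal H$. Since $2\|v'\|\le\theta^{-1}+\theta\|v'\|^2$, (6.2) and (6.4) also give

$$\langle F',e\rangle\ge-M\rho^{\gamma-1}\big(2\rho^{2-2/p}+\|v'\|^2\big)\quad\text{for }0<\rho<1. \tag{6.5}$$

The series (5.5) converges uniformly. As $0<\gamma<1$,

$$\omega_W(t)\le t+2\sum_{j\ge J}d_j^{\gamma-1}\min\{t,4d_j\}=O(t^\gamma).$$

This proves (6.1), and in particular $G$ is continuous.

Every term of (5.5) is Lipschitz and monotone. By monotone convergence, the increment of $\langle W,e\rangle$ along a subsegment is the integral of the sum $\Phi\ge0$ of the termwise derivatives.

If $\rho\ge d_j$, then $\operatorname{dist}(x,K_j)\ge3d_j/4$. So (2.9), Lemma 2.6 and $d_j\le h_j$ yield

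$$\big\langle\big((I-P_{K_j})x\big)',e\big\rangle\ge\frac{d_j^2}{13h_j^2}=c_1d_j^{2-2/p},\qquad c_1:=\frac{c^{2/p}}{13}. \tag{6.6}$$

Suppose that $d_j\le\rho<2d_j$ for some $j\ge J$. Near such a point the truncations in the $j$th term of (5.5) are inactive. Moreover, $\langle v',e\rangle\ge\|v'\|^2$ by the cocoercivity of $I-P_C$. Hence

$$\Phi\ge d_j^{\gamma-1}\big(\|v'\|^2+c_1d_j^{2-2/p}\big)\ge\rho^{\gamma-1}\Big(\|v'\|^2+\frac{c_1}4\rho^{2-2/p}\Big). \tag{6.7}$$

If instead $\rho\ge2d_J$, the first term of (5.5) gives $\Phi\ge c_1d_J^{2-2/p}$, while $\langle F',e\rangle\ge-(L+3M)$. Therefore $\langle F',e\rangle+\tau\Phi\ge0$ almost everywhere, provided that

$$\tau\ge\max\Big\{M,\ \frac{8M}{c_1},\ \frac{L+3M}{c_1d_J^{2-2/p}}\Big\}.$$

By Lemma 2.2, $G$ is then monotone. ■

## 7 Optimality of the two extensions

In this section $C$ satisfies only the standing assumptions of Section 2. It may be unbounded or have empty interior. We begin with a localized, one-sided version of (1.2).

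**Lemma 7.1** *There is an absolute constant $c_0\ge1$ with the following property. Let $e,n$ be unit vectors, $\ell>0$ and $t\ge0$. Suppose that $m\pm\ell e\in C$ and*

$$\langle n,z-m\rangle\le t\quad\text{for all }z\in C. \tag{7.1}$$

*Then $|\langle n,e\rangle|\le t/\ell$, and there is a smooth mapping $\varphi:\mathcal H\to\mathcal H$, monotone on $C$, such that*

(a) *$\|D^i\varphi\|\le c_0\ell^{-i}$ on $\mathcal H$ for $i=0,1,2$;*

(b) *$\varphi(z)=0$ whenever $\langle z-m,e\rangle\le\ell/2$;*

(c) *$\|\varphi(m+\ell e)-n\|\le c_0t/\ell$.*

**Proof.** The first assertion is (7.1) at $z=m\pm\ell e$. Fix, once and for all, three smooth functions on $\mathbb R$ that are bounded together with each of their derivatives:

* $b\ge0$ is supported in $[1/2,3]$, is convex on $(-\infty,2]$, and has $b(1)=1$;
* $w$ is nondecreasing, vanishes on $(-\infty,1]$, and satisfies $w'+b''\ge0$;
* $\chi(s)=1-\exp(-s)$ for $s\ge0$.

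With $r:=\langle z-m,e\rangle/\ell$ and $s:=(t-\langle n,z-m\rangle)/\ell$, define

$$\varphi(z):=\big(\chi(s)b'(r)+w(r)\big)e+\chi'(s)b(r)\,n. \tag{7.2}$$

Properties (a) and (b) are immediate. In the quadratic form of the derivative the mixed terms cancel, leaving

$$\ell\langle D\varphi(z)\xi,\xi\rangle=\big(\chi(s)b''(r)+w'(r)\big)\langle\xi,e\rangle^2-\chi''(s)b(r)\langle\xi,n\rangle^2.$$

On $C$ we have $s\ge0$, so $0\le\chi(s)\le1$ and $\chi''(s)<0$. The form is thus nonnegative there, and $\varphi$ is monotone on $C$. At $z=m+\ell e$ we have $r=1$ and $0\le s\le2t/\ell$, which gives (c). ■

**Lemma 7.2** *Let $e,n$ be unit vectors, let $\ell,\lambda>0$ and $0<\varepsilon\le1/16$, and suppose that $|\langle n,e\rangle|\le\varepsilon$. Let $G:\mathcal H\to\mathcal H$ be monotone, and suppose that the vectors $G(m+\ell e)-\lambda n$, $G(m-\ell e)$ and $G(m)$ have norm at most $\varepsilon\lambda$. Then*

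$$\|G(m+12\varepsilon\ell n)-G(m)\|\ge\lambda/4. \tag{7.3}$$

**Proof.** Put $x:=m+\ell e$, $y:=m-\ell e$, $\rho:=12\varepsilon\ell$ and $z:=m+\rho n$. Adding the monotonicity inequalities for the pairs $(z,x)$ and $(z,y)$ gives

$$2\rho\langle G(z),n\rangle\ge\rho\langle G(x)+G(y),n\rangle-\ell\langle G(x)-G(y),e\rangle\ge\rho\lambda(1-2\varepsilon)-3\varepsilon\ell\lambda.$$

Hence $\langle G(z)-G(m),n\rangle\ge\lambda(3/8-2\varepsilon)\ge\lambda/4$. ■

**Theorem 7.3** *Let $\dim\mathcal H\ge2$, let $C\ne\mathcal H$ be a closed convex set with more than one point, and let $\omega$ and $\eta$ be moduli. The following are equivalent.*

(i) *Every monotone $f:C\to\mathcal H$ with $\omega_f\le\omega$ has a monotone extension $G:\mathcal H\to\mathcal H$ with $\omega_G(t)=O(\eta(t))$ as $t\to0$.*

(ii) *$\omega(\Omega_C(t))=O(\eta(t))$ as $t\to0$.*

**Proof.** If (ii) holds, then $\Omega_C(t)\to0$. So $C$ is uniformly convex, and Theorem 4.1 gives (i).

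Suppose that (ii) fails, and take $t_k\to0$ with $\omega(\Omega_C(t_k))/\eta(t_k)\to\infty$. For large $k$ there are numbers $\ell_k>0$ such that

$$2\ell_k<\Omega_C(t_k),\qquad\ell_k\to0,\qquad t_k/\ell_k\to0,\qquad\omega(\ell_k)/\eta(t_k)\to\infty. \tag{7.4}$$

Indeed, choose $s_k\to0$ with $\omega(s_k)=\sqrt{\eta(t_k)}$ and put
$$\ell_k:=\max\big\{t_k^{2/3},\ \min\{s_k,\Omega_C(t_k)/3\}\big\}.$$
The first property in (7.4) follows from (2.7), and the last from $\omega(s/3)\ge\omega(s)/9$.

By (2.3), there are chords $[m_k-\ell_ke_k,m_k+\ell_ke_k]$, with $\|e_k\|=1$, such that $m_k+t_k\mathbb B\not\subset C$. Separating a point of this ball from $C$ gives a unit vector $n_k$ for which (7.1) holds with $m_k$ and $t_k$.

We shall add up the mappings $\varphi_k$ of Lemma 7.1 along a subsequence. A sum of monotone mappings can be easier to extend than its terms, so the terms must be kept from interacting. Any chord of length less than $\ell_k$ lies in one of the two half-spaces

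$$\{z\mid\pm\langle z-m_k,e_k\rangle\le\ell_k/2\}.$$

Hence, given any infinite set of later indices, we may choose the sign of $e_k$ so that $\varphi_k$ vanishes on infinitely many of the corresponding chords. We retain only those indices, select a sufficiently large one among them, and repeat. In view of (7.4), after relabeling we obtain a sequence for which, with $\lambda_j:=2^{-j}\omega(\ell_j)$ and $\varepsilon_j:=2c_0t_j/\ell_j$,

$$\varphi_i=0\text{ on the }j\text{th chord whenever }i<j, \tag{7.5}$$

$$\varepsilon_j\le\frac1{16},\qquad\lambda_j\ge j\,\eta(t_j),\qquad\lambda_{j+1}\le\frac{\lambda_jt_j}{2\ell_j}. \tag{7.6}$$

Define

$$f:=\sum_{j\ge1}\lambda_j\varphi_j. \tag{7.7}$$

This mapping is monotone on $C$. By Lemma 7.1(a) and the concavity of $\omega$,

$$\omega_f(t)\le2c_0\sum_{j\ge1}2^{-j}\omega(\ell_j)\min\{1,t/\ell_j\}\le2c_0\,\omega(t). \tag{7.8}$$

On the $j$th chord, (7.5) and (7.6) give
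$$\|f-\lambda_j\varphi_j\|\le c_0\sum_{i>j}\lambda_i\le2c_0\lambda_{j+1}\le c_0\lambda_jt_j/\ell_j.$$
By Lemma 7.1(b) and (c), every monotone extension $G$ of $f|_C$ satisfies the hypotheses of Lemma 7.2 on this chord, with $\lambda_j$ and $\varepsilon_j$. Therefore

$$\omega_G(24c_0t_j)\ge\frac{\lambda_j}4\ge\frac j{96c_0}\,\eta(24c_0t_j). \tag{7.9}$$

So (i) fails for the restriction of $f/(2c_0)$ to $C$. ■

For $0<\beta\le1$, let $\Lambda^\beta(C)$ be the class of $\beta$-Hölder mappings from $C$ to $\mathcal H$. For $1<\beta\le2$, let it be the class of restrictions to $C$ of Fréchet differentiable mappings on $\mathcal H$ that satisfy (5.1) for some $L$ and $M$.

**Theorem 7.4** *Let $\mathcal H$ and $C$ be as in Theorem 7.3, and let $0<\beta\le2$ and $0<\gamma\le1$. The following are equivalent.*

(i) *Every monotone $f\in\Lambda^\beta(C)$ has a monotone extension $G:\mathcal H\to\mathcal H$ with $\omega_G(t)=O(t^\gamma)$ as $t\to0$.*

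(ii) *$C$ is uniformly convex of power type $\beta/\gamma$.*

*In particular, some monotone Lipschitz mapping on $C$ has no monotone Lipschitz extension.*

**Proof.** Statement (ii) is equivalent to $\Omega_C(t)^\beta=O(t^\gamma)$. For $\beta\le1$, apply Theorem 7.3.

Let $\beta>1$. If (ii) holds, then $\beta/\gamma\ge2$ by (2.7), and Theorem 6.1 gives (i). If (ii) fails, repeat the construction of (7.7) with $\omega(t)=t^\beta$ and $\eta(t)=t^\gamma$. The inequality $\omega(s/3)\ge\omega(s)/9$ still holds, and the concavity of $\omega$ was otherwise used only in (7.8). In place of (7.8), Lemma 7.1(a) gives

$$\|\lambda_jD\varphi_j\|\le c_02^{-j}\ell_j^{\beta-1},\qquad\lambda_j\|D\varphi_j(x)-D\varphi_j(y)\|\le2c_02^{-j}\|x-y\|^{\beta-1}.$$

Thus $f|_C\in\Lambda^\beta(C)$, and (7.9) shows that (i) fails.

The last assertion is the case $\beta=\gamma=1$, since no set has power type one. ■

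**Corollary 7.5** *Let $C\subset\mathbb R^N$, $N\ge2$, be compact and convex, with more than one point. Every continuous monotone mapping on $C$ has a continuous monotone extension to $\mathbb R^N$ if and only if the boundary of $C$ contains no nondegenerate segment.*

**Proof.** If there is no such segment, then $C$ is uniformly convex by compactness. Every continuous mapping $f$ on $C$ satisfies $\omega_f\le\omega$ for some modulus $\omega$, so Theorem 4.1 applies.

Otherwise, take a unit normal at the midpoint $m$ of a boundary segment and apply Lemma 7.1 with $t=0$. By Lemma 7.2 with $\lambda=1$ and $\varepsilon\to0$, every monotone extension of $\varphi|_C$ is discontinuous at $m$. ■

Recall that $f$ is *$\mu$-strongly monotone* if $f-\mu I$ is monotone. If it is also $L$-Lipschitz, then it is $(\mu/L^2)$-cocoercive, so Lemma 2.1 gives a monotone extension with Lipschitz constant $L^2/\mu$. This loss cannot be avoided on any set.

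**Corollary 7.6** *Let $\mathcal H$ and $C$ be as in Theorem 7.3, and let $0<\mu\le L$. There is a $\mu$-strongly monotone, $L$-Lipschitz mapping on $C$ all of whose monotone extensions to $\mathcal H$ have Lipschitz constant at least $L^2/(288c_0^2\mu)$.*

**Proof.** If $\mu/L>1/(48c_0)$, take $f=LI$. Otherwise, (2.7) provides data as in Lemma 7.1 with $t/\ell\le\mu/L$. Put $\lambda:=L\ell/(2c_0)$ and $f(z):=\lambda\varphi(z)+\mu(z-m)$. This mapping is $\mu$-strongly monotone and $L$-Lipschitz on $C$. Lemma 7.2 applies to each of its monotone extensions with $\varepsilon:=3c_0\mu/L$. It bounds the Lipschitz constant below by $\lambda/(48\varepsilon\ell)=L^2/(288c_0^2\mu)$. ■

**Remark 7.7** For $\omega(t)=\eta(t)=t$, the mapping (7.7) is Lipschitz on $\mathcal H$ and monotone on $C$. After subtracting its value at a point of $C$, the problem (1.1) has a solution. So on every set considered here there is a VIP that satisfies Conditions 3.1–3.3 of [8], yet whose mapping cannot be made both monotone and Lipschitz on $\mathcal H$ by any change outside $C$.

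**Remark 7.8** An extension does not alter the solutions of (1.1). On a uniformly convex set, a uniformly continuous monotone mapping may therefore be assumed to have both properties on all of $\mathcal H$, with the modulus given by (4.1). This is an existence statement. Construction 3.3 uses abstract extension theorems, and the formulas (3.5), (5.3) and (5.4) use $P_C$. They do not by themselves remove the remaining projection from the algorithms of [8].
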